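\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Pd}{(P_{\rm diam})}
\newcommand{\Pb}{(P_{\rm ball})}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dive}{div}

\begin{document}
\title[Optimal sets for the barycentric isoperimetric inequality]{Existence, uniqueness and symmetry of optimal sets for the barycentric isoperimetric inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
G. Croce and A. Henrot recently studied the planar sets of area $\pi$ and diameter at most $D$ which minimize the ratio $\delta/\lambda_0^2$ between the isoperimetric deficit and the squared barycentric asymmetry, and proved that they exist for $D\ge10$. We obtain existence in the full range $D>2$, and for $D\geq4$ in every higher dimension. For large $D$, in every dimension, we prove that the optimal set is unique up to isometries, axially symmetric, and made of two convex bodies. We also describe its position with respect to the constraint and to the barycentric ball.
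\end{abstract}
\maketitle

\section{Introduction}

A quantitative isoperimetric inequality bounds the distance of a set $K\subset\R^N$ from a ball by its isoperimetric deficit
$$\delta(K)=\frac{P(K)-P(B^K)}{P(B^K)},$$
where $B^K$ is the ball of measure $|K|$ centered at the barycenter $G(K)$ of $K$. The most studied distance is the Fraenkel asymmetry $\lambda(K)=\min_y|K\Delta(B^K+y)|/|K|$, for which
\begin{equation}\label{FMP}
\lambda(K)^2\le C(N)\,\delta(K),
\end{equation}
see \cite{FuMP,CL1}. Planar optimal sets for \eqref{FMP} are studied in \cite{AFN,CL2,BCH1}.

The barycentric asymmetry
$$\lambda_0(K)=\frac{|K\Delta B^K|}{|K|}$$
satisfies such an inequality only in restricted classes, since a tiny remote ball can displace the barycenter at almost no cost in perimeter. Convex sets were treated by Fuglede \cite{Fu93} and connected planar sets by Bianchini, Croce and Henrot \cite{BCH2}. In the latter class an optimal set exists, by a recent result of Gambicchia, Pratelli and Torres-Latorre \cite{GPT}. For bounded sets, Gambicchia and Pratelli \cite{GP} obtained the following.

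\begin{theo}\label{GP}
If $K\subset\R^N$ has diameter less than $D|K|^{1/N}$, then $\lambda_0(K)^2\le C(N,D)\,\delta(K)$.
\end{theo}

Let $\omega$ be the measure of the unit ball. The associated shape optimization problem is
$$m(D)=\inf\Big\{J(K):=\frac{\delta(K)}{\lambda_0(K)^2}\ :\ K \text{ compact},\ |K|=\omega,\ d(K)\le D,\ \lambda_0(K)>0\Big\}.$$
We call it $\Pd$ when $d(K)$ is the diameter of $K$, and $\Pb$ when $d(K)$ is the diameter of the smallest ball containing $K$.

Croce and Henrot \cite{CH} considered the case $N=2$. Their main theorem states that a minimizer exists for $D\ge10$, that it is of class $C^{1,1}$, that it has two connected components for large $D$, and that its boundary contains no arc of circle. They ask whether it is symmetric, whether it touches the surrounding disk along two arcs, and whether its boundary crosses the barycentric circle only twice. Their problem is stated as $\Pd$, while their arguments take place in a disk of diameter $D$. We treat both problems, which turn out to have different solutions. Our results are collected in the next statement, where $a_N\in(0,2)$ and $g$ are given by Lemma \ref{lemf}.

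\begin{theo}\label{main}
Let $N\geq2$ and consider either $\Pd$ or $\Pb$.
\begin{enumerate}
\item A minimizer exists for every $D>2$ if $N=2$, and for every $D\ge4$ if $N\ge3$. In the plane, every minimizer is of class $C^{1,1}$.
\end{enumerate}
Moreover, there is $D_N$ such that the following holds for $D\ge D_N$.
\begin{enumerate}\setcounter{enumi}{1}
\item The minimizer is unique up to isometries. It is invariant under all the isometries which fix a certain line pointwise.
\item It has exactly two connected components, both convex and of class $C^{1,1}$. As $D\to\infty$ they are asymptotic to balls of radii $1$ and $(a_N/D)^{1/N}$, and $D^{(N-1)/N}m(D)\to g(a_N)$.
\item Its boundary meets the barycentric sphere transversally, along a single $(N-2)$-dimensional sphere (two points if $N=2$).
\item For $\Pb$, it touches the boundary of the surrounding ball along two opposite caps of positive area, and the rest of its boundary contains no open piece of a sphere. For $\Pd$, its whole boundary contains no open piece of a sphere, and it does not fit in any ball of diameter $D$.
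\end{enumerate}
\end{theo}

The planar range in (1) is optimal: by the isodiametric inequality there is no competitor for $D\le2$. Items (2), (4) and (5) answer the three questions of \cite{CH} for large $D$. Item (5) also shows that, for $\Pb$, the absence of arcs can only be asserted away from the container. The limit in (3) gives the growth in $D$ of the best constant of Theorem \ref{GP}, a question raised in \cite[Remark 2.5]{GP}. In the plane, $a_2\simeq1.96$ and $g(a_2)\simeq0.352$.

The existence proof combines the selection principle of Cicalese and Leonardi \cite{CL1}, Fuglede's expansion \cite{Fu89} and a sharp Poincar\'e inequality from \cite{CHP}. The idea of concluding with a fourth order term along the ovals of \cite{AFN} was used in \cite{CL2} for the Fraenkel asymmetry. The main new point is uniqueness. We join two minimizers by a path of admissible sets along which $\delta-m(D)\lambda_0^2$ is strictly convex. Second variations along paths are a familiar tool in stability questions, see \cite{AFM,DL}. Here the path must respect a nonlocal constraint, and the two components have very different sizes.

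Section 2 gathers the tools. Existence is proved in Section 3, and regularity and the optimality conditions in Section 4. Section 5 deals with large $D$ and contains the proofs of (2)--(5).

\section{Preliminaries}

We write $B(x,r)$ for open balls, $B_r=B(0,r)$, $B=B_1$, $S=\partial B$ and $p=(N-1)/N$. We always assume $D>2$. In the proofs we admit all bounded sets of finite perimeter, each represented by its density points. This is harmless, because minimizers will have compact representatives (Theorem \ref{reg}). A set is \emph{admissible} if $|K|=\omega$ and $d(K)\le D$. The functional
$$\Phi(K)=\delta(K)-m(D)\lambda_0(K)^2$$
is nonnegative on admissible sets and vanishes on minimizers.

Both choices of $d$ are monotone, unchanged by taking the closed convex hull, and convex under Minkowski combinations. We also recall that intersecting with a convex set does not increase the perimeter.

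A set $E$ is a \emph{$(\Lambda,r_0)$-minimizer} in an open set $A$ if $P(E)\le P(F)+\Lambda|E\Delta F|$ whenever $E\Delta F\Subset A\cap B(x,r_0)$ for some $x$. For a positive $u\in C^1(S)$ we put $E[u]=\{t\theta:\theta\in S,\ 0\le t\le u(\theta)\}$. The following facts are classical, see \cite[Chapters 21 and 26]{Maggi} and \cite{CL1}.

\begin{theo}\label{Lmin}
(a) A $(\Lambda,r_0)$-minimizer in $\R^N$ has Lebesgue negligible boundary and distributional mean curvature bounded by $\Lambda$. If $N=2$, it is of class $C^{1,1}$.

(b) Let $E_n$ be $(\Lambda,r_0)$-minimizers in $\R^N$, with $\Lambda,r_0$ fixed and $|E_n\Delta B|\to0$. Then $E_n=E[u_n]$ for large $n$, up to null sets, and $u_n\to1$ in $C^1(S)$. If the $E_n$ are minimizers only in $B_5$, the same conclusion holds for $E_n\cap B_4$.
\end{theo}

Denoting by $\av{\cdot}$ the mean value on $S$, we have
\begin{gather*}
V(u):=\frac{|E[u]|}{\omega}=\av{u^N},\qquad M(u):=\frac1\omega\int_{E[u]}x\,dx=\frac N{N+1}\av{u^{N+1}\theta},\\
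\mathcal P(u):=\frac{P(E[u])}{N\omega}=\big\langle u^{N-2}\sqrt{u^2+|\nabla u|^2}\big\rangle .
\end{gather*}
The integrand of $\mathcal P-pV$ is a smooth function of $(u,\nabla u)$ with a critical point at $(1,0)$. Its Hessian there gives the quadratic form
$$Q(w)=\av{|\nabla w|^2-(N-1)w^2}.$$
We set $\|w\|^2=\av{|\nabla w|^2+w^2}$ and
$$\tau_2=\frac{\pi}{8(4-\pi)},\qquad\tau_N=\frac{N+1}{2N^2}\quad(N\ge3).$$

\begin{lemma}\label{lemQ}
If $w\in H^1(S)$, $\av w=0$ and $\av{w\theta}=0$, then $Q(w)\ge\frac12\|w\|^2$ and $Q(w)\ge2N^2\tau_N\av{|w|}^2$.
\end{lemma}
\begin{proof}
Expanding in spherical harmonics gives $\av{|\nabla w|^2}\ge2N\av{w^2}$. This yields the first inequality, and the second one for $N\ge3$. For $N=2$ the second one is \cite[Theorem 1]{CHP}, which states that $\int_S(w'^2-w^2)\ge\frac1{2(4-\pi)}(\int_S|w|)^2$ under the same assumptions.
\end{proof}

We next consider two unit balls. Let $f(a)=|B\Delta B(ae_1,1)|/\omega$. Then $f=2$ on $[2,\infty)$ and, if $\omega'$ is the measure of the unit ball of $\R^{N-1}$,
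$$f(a)=\frac{4\omega'}{\omega}\int_0^{a/2}(1-t^2)^{\frac{N-1}2}dt\qquad(0\le a\le2).$$

\begin{lemma}\label{lemf}
The function $g(a)=a^p/f(a)^2$ tends to $+\infty$ at $0$ and at $+\infty$, and has a unique minimum point $a_N$, which lies in $(0,2)$. At $a=a_N$,
$$\frac{2af'}{f}=p,\qquad b:=-\frac{2a^2(f'^2+ff'')}{f^2}>\frac{N-1}{2N-1}.$$
\end{lemma}
\begin{proof}
The limits are clear, and $g$ increases on $[2,\infty)$. On $(0,2)$ we have $ag'/g=p-2/\varrho$, where
$$\varrho(a)=\frac{f(a)}{af'(a)}=\int_0^1\Big(\frac{4-s^2a^2}{4-a^2}\Big)^{\frac{N-1}2}ds$$
increases strictly from $1$ to $+\infty$. Thus $a_N$ is the solution of $\varrho=2/p$. Since $\varrho(2/\sqrt N)\le(1-1/N)^{-(N-1)/2}<\sqrt e<2/p$, we have $a_N^2>4/N$. Hence $-af''/f'=(N-1)a^2/(4-a^2)>1$ at $a_N$, and
$$b=p\Big(-\frac{af''}{f'}-\frac p2\Big)>p\Big(1-\frac p2\Big)>\frac p{1+p}=\frac{N-1}{2N-1}.\qedhere$$
\end{proof}

The quantity $\tilde\lambda(E)=\omega^{-1}|E\Delta B(\omega^{-1}\int_Ex\,dx,1)|$ equals $\lambda_0(E)$ when $|E|=\omega$. As $f$ is Lipschitz, the triangle inequality gives
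\begin{equation}\label{lip}
|\tilde\lambda(E)-\tilde\lambda(F)|\le C(N)\int_{E\Delta F}(1+|x|)\,dx .
\end{equation}
Finally, let $E_t$ be a $C^1$ family of $C^1$ domains with outer normal $\nu$ and boundary velocity $Y$, and let $y_t$ be a $C^1$ curve. At every time when $\mathcal H^{N-1}(\partial E_t\cap\partial B(y_t,1))=0$,
\begin{equation}\label{transport}
\frac d{dt}|E_t\cap B(y_t,1)|=\int_{\partial E_t\cap B(y_t,1)}(Y-\dot y_t)\cdot\nu .
\end{equation}
Indeed, the version integrated in time follows from the transport theorem by approximating $\chi_B$ pointwise with smooth functions, and the right-hand side is continuous at such times.

\section{Existence}

\begin{theo}\label{exist}
If $N=2$ and $D>2$, or if $N\ge3$ and $D\ge4$, then $m(D)<\tau_N$ and $m(D)$ is attained.
\end{theo}

The only obstacle to the direct method is convergence to a ball. We show that it costs at least $\tau_N$, and then exhibit better competitors.

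\begin{proof}
\emph{Step 1: sequences approaching the ball.} Let $K_n$ be admissible, with $G(K_n)=0$ and $0<\alpha_n:=\lambda_0(K_n)\to0$. We claim that $\liminf J(K_n)\ge\tau_N$.

We may assume $\delta(K_n)=O(\alpha_n^2)$. Note that $K_n\subset\overline B_D$. Let $E_n$ minimize
$$P(E)+(N+1)\big||E|-\omega\big|+|\tilde\lambda(E)-\alpha_n|$$
among the subsets of $\overline B_D$. Since $N\omega(|E|/\omega)^p\ge N\omega-N\big||E|-\omega\big|$, comparison with $K_n$ gives
$$\big[P(E_n)-N\omega(|E_n|/\omega)^p\big]+\big||E_n|-\omega\big|+|\tilde\lambda(E_n)-\alpha_n|\le N\omega\,\delta(K_n).$$
The three terms on the left are nonnegative. Therefore $\delta(E_n)\le(1+o(1))\delta(K_n)$ and $\lambda_0(E_n)=\alpha_n+O(\alpha_n^2)$, so that $J(E_n)\le(1+o(1))J(K_n)$.

Comparing $E_n$ with $F\cap B_D$ and using \eqref{lip}, we get $P(E_n)\le P(F)+\Lambda|E_n\Delta F|$ for every $F$, with $\Lambda=\Lambda(N,D)$. Translate and dilate $E_n$ so that it has measure $\omega$ and barycenter $0$. By Theorem \ref{Lmin}, $E_n=E[1+w_n]$ with $w_n\to0$ in $C^1$.

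From $V(1+w_n)=1$ and $M(1+w_n)=0$ we see that $\av{w_n}$ and $\av{w_n\theta}$ are $O(\|w_n\|^2)$. Let $\bar w_n$ be obtained from $w_n$ by removing the harmonics of degree $0$ and $1$. Expanding $\mathcal P-pV$, we find
$$\delta(E_n)=\tfrac12Q(\bar w_n)+o(\|\bar w_n\|^2),$$
while
$$\lambda_0(E_n)=\av{|(1+w_n)^N-1|}=N\av{|\bar w_n|}+o(\|\bar w_n\|).$$
The two inequalities of Lemma \ref{lemQ} now give $\tau_N\lambda_0(E_n)^2\le(1+o(1))\delta(E_n)$, which proves the claim.

\smallskip
\emph{Step 2: a competitor for $N=2$.} Take an arc of the unit circle of length $2\eta<\pi$. Replace it by the circular arc with the same endpoints which encloses an additional signed area $A$, with $|A|$ small. Let $\kappa$ be the curvature of the new arc and $2x$ its opening angle, so that $\sin x=\kappa\sin\eta$. Its length is $L=2x/\kappa$, and the area between it and its chord is $\Sigma=\kappa^{-2}(x-\sin x\cos x)$. With $T=\tan x$ and $q=T-x$ we have $x_\kappa=T/\kappa$, whence
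$$\Sigma_\kappa=\frac{2q}{\kappa^3},\quad\Sigma_{\kappa\kappa}=\frac{2(T^3-3q)}{\kappa^4},\quad\Sigma_{\kappa\kappa\kappa}=\frac{2(3T^5-4T^3+12q)}{\kappa^5},\quad L_\kappa=\kappa\Sigma_\kappa .$$
Invert $\kappa\mapsto\Sigma$ near $\kappa=1$ and integrate $\partial L/\partial A=\kappa$. This gives
$$L(\eta,A)=2\eta+A+\frac{k_1}2A^2+\frac{k_2}6A^3+\frac{k_3}{24}A^4+O(A^5),$$
where, with $T$ and $q$ now evaluated at $x=\eta$,
$$k_1=\frac1{2q},\qquad k_2=\frac{3q-T^3}{4q^3},\qquad k_3=\frac{3(T^3-3q)^2-q(3T^5-4T^3+12q)}{8q^5}.$$
At $\eta=\pi/4$ we have $q=1-\pi/4$ and, with primes denoting derivatives in $\eta$,
$$k_1''=\frac{1-2q}{q^3},\qquad k_2'=\frac{3(1-4q)}{4q^4},\qquad k_3=\frac{3-17q+15q^2}{8q^5}.$$
Put $\beta=-k_2'/(3k_1'')$ and $\eta=\pi/4+\beta A$, with $A>0$ small. Cut the unit circle at the four points $(\pm\cos\eta,\pm\sin\eta)$. Add the area $A$ along each of the two arcs of length $2\eta$, and remove it along each of the other two. The resulting oval $K_A$ has area $\pi$, barycenter $0$ and $\lambda_0(K_A)=4A/\pi$. Its perimeter is $2L(\frac\pi4+\beta A,A)+2L(\frac\pi4-\beta A,-A)$. Hence, with all coefficients evaluated at $\pi/4$,
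\begin{align*}
J(K_A)&=\frac\pi{16}\Big[k_1+\Big(\frac{k_1''\beta^2}2+\frac{k_2'\beta}3+\frac{k_3}{12}\Big)A^2\Big]+O(A^3)\\
&=\tau_2+\frac\pi{16}\,\frac{(1-5q)(1+6q)}{96\,q^4(1-2q)}\,A^2+O(A^3).
\end{align*}
Since $1/5<q<1/2$, we have $J(K_A)<\tau_2$ for small $A$. As $d(K_A)\to2$, it follows that $m(D)<\tau_2$ for every $D>2$.

\smallskip
\emph{Step 3: a competitor for $N\ge3$.} Let $R=2^{1/N}$, $c=2R-1$ and $K=B(ce_1,1)\cup B(-ce_1,1)$. Then $B^K=B_R$, and $K/R$ is admissible for $D\ge4$. If $x\in B_R\cap B(ce_1,1)$, then
$$|x-(c-1)e_1|^2=\frac{|x|^2+(c-1)|x-ce_1|^2}c-(c-1)\le1+\frac{R^2-1}{2R-1}-2(R-1)\le1 .$$
So each half of $K\cap B_R$ lies in the intersection of two unit balls with centers at distance $1$. Consequently
$$\lambda_0(K)\ge f(1)=2\,\frac{\int_0^{1/2}(1-t^2)^{(N-1)/2}dt}{\int_0^1(1-t^2)^{(N-1)/2}dt}\ge2\,\frac{\int_0^{1/2}(1-t^2)dt}{\int_0^1(1-t^2)dt}=\frac{11}8,$$
because $(1-t^2)^{(N-3)/2}$ is nonincreasing. Moreover $N\delta(K)=N(2^{1/N}-1)\le3(2^{1/3}-1)<0.78$. Thus $J(K)<1/(2N)<\tau_N$.

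\smallskip
\emph{Step 4: conclusion.} A minimizing sequence with barycenters at the origin lies in $\overline B_D$ and has bounded perimeters, since $\lambda_0\le2$. A subsequence converges in $L^1$ and almost everywhere to an admissible set $K$. By \eqref{lip} the asymmetries converge to $\lambda_0(K)$, which is positive by Steps 1--3. By lower semicontinuity of the perimeter, $K$ is a minimizer.
\end{proof}

\section{Regularity and optimality conditions}
\subsection{Regularity}
To a minimizer $K$ we associate a closed convex set $\Omega\supset K$. For $\Pb$ it is the ball of diameter $D$ concentric with the smallest ball containing $K$. For $\Pd$ it is $\bigcap_{y\in K}\overline B(y,D)$. In both cases
\begin{equation}\label{room}
d\big(\conv K\cup(\Omega\cap B(x_0,1))\big)\le D\qquad\text{for every }x_0 .
\end{equation}
We use Almgren's volume-fixing variations, and we place them inside $\conv K$ so that they respect the constraint.

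\begin{lemma}\label{almost}
Let $K$ be a minimizer. Let $X$ be a smooth vector field, compactly supported in the interior of $\conv K$, with $\int_K\dive X\ge1$. There are $C>0$ and $r_0\in(0,1]$, depending only on $N$, $X$ and an upper bound for $m(D)$, such that
$$P(K)\le P(F)+C\int_{(K\Delta F)\cap\Omega}(1+m(D)|x|)\,dx$$
whenever $K\Delta F\Subset B(x_0,r_0)$ for some $x_0$.
\end{lemma}
\begin{proof}
Replacing $F$ by $F\cap\Omega$, we may assume $F\subset\Omega$. We may also assume $P(F)\le P(K)\le N\omega(1+4m(D))$.

Let $\Psi_s={\rm id}+sX$. If $r_0$ and $|s|$ are small in terms of $X$, then $\Psi_s$ is a diffeomorphism and $\frac d{ds}|\Psi_s(F)|\ge\frac12$. After reducing $r_0$, we therefore find $|s|\le2|K\Delta F|$ such that $\tilde F=\Psi_s(F)$ has measure $\omega$. The set $\tilde F\Delta F$ lies in the support of $X$, so $\tilde F$ is admissible by \eqref{room}. The inequality $\Phi(\tilde F)\ge\Phi(K)$ gives
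\begin{equation}\label{compare}
P(K)\le P(\tilde F)+4N\omega\,m(D)\,|\lambda_0(\tilde F)-\lambda_0(K)|.
\end{equation}
We conclude by \eqref{lip} and the standard bounds $P(\tilde F)\le(1+C|s|)P(F)$ and $|\tilde F\Delta F|\le C|s|P(F)$, see \cite[Chapter 17]{Maggi}.
\end{proof}

\begin{theo}\label{reg}
Every minimizer $K$ coincides almost everywhere with its closure. If $N=2$, it is of class $C^{1,1}$.
\end{theo}
\begin{proof}
If $K$ is not convex, then $\chi_K$ is not almost everywhere constant in the interior of $\conv K$. So a field $X$ as in Lemma \ref{almost} exists, and Theorem \ref{Lmin}(a) applies.

If $K$ is convex, only the planar statement needs a proof. Take $K$ closed, let $K_{-t}$ be its inner parallel set at distance $t$, and let $F=K_{-r}+\overline B_r\subset K$ with $r$ small. Since $P(K_{-t})\le P(K)-2\pi t$, the coarea formula and Steiner's formula give
$$|K|\le|K_{-r}|+rP(K)-\pi r^2,\qquad|F|=|K_{-r}|+rP(F)-\pi r^2 .$$
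Thus $|K\setminus F|\le r(P(K)-P(F))$.

As $D>2$, the Brunn--Minkowski inequality shows that $\tilde F=(1-s)F+s\overline B_{D/2}$ has area $\pi$ for some $0\le s\le C|K\setminus F|$, with $C$ independent of $r$. This set is admissible, $P(\tilde F)\le P(F)+Cs$ and $|\tilde F\Delta F|\le Cs$. By \eqref{compare} and \eqref{lip}, $P(K)-P(F)\le C|K\setminus F|$. For small $r$ the two estimates force $K=K_{-r}+\overline B_r$, and such a set is of class $C^{1,1}$.
\end{proof}

This completes the proof of Theorem \ref{main}(1). From now on minimizers are compact.

\subsection{Optimality conditions}
We call $\Gamma=\partial K\cap\partial\Omega$ the \emph{contact set}. For $\Pd$, each of its points is at distance $D$ from another point of $K$. We denote by $H$ the distributional mean curvature, normalized as the sum of the principal curvatures. In the plane, the equation $H=h$ below is the one found in \cite{BCH2,CH}. We also need information on $\Gamma$.

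\begin{theo}\label{EL}
Let $K$ be a nonconvex minimizer of class $C^1$ with $\mathcal H^{N-1}(\partial K\cap\partial B^K)=0$. Put
$$\gamma=4Nm(D)\lambda_0(K),\qquad\mu=\frac\gamma\omega\int_{\partial K\cap B^K}\nu,\qquad h(x)=c+\mu\cdot x-\gamma\chi_{B^K}(x).$$
Then $H$ is bounded and, for a suitable constant $c$,
\begin{equation}\label{VI}
\int_{\partial K}(H-h)\,Y\cdot\nu\ge0
\end{equation}
for every $Y\in C_c^\infty(\R^N;\R^N)$ such that $d(({\rm id}+tY)(K))\le D$ for small $t>0$. In particular $H\le h$ a.e.\ on $\partial K$, $H=h$ a.e.\ on $\partial K\setminus\Gamma$, and $\partial K\setminus(\Gamma\cup\partial B^K)$ is analytic.
\end{theo}
\begin{proof}
Let $X$ be as in Lemma \ref{almost}. That lemma and Theorem \ref{Lmin}(a) show that $H$ is bounded. Choose $c$ so that $\int_{\partial K}(H-h)X\cdot\nu=0$.

By the implicit function theorem there is a smooth $s(t)$, with $s(0)=0$, such that $K^t=\Psi_{s(t)}(({\rm id}+tY)(K))$ has measure $\omega$. For small $t>0$ the support of $X$ lies in the convex hull of $({\rm id}+tY)(K)$, so $K^t$ is admissible.

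The initial velocity is $\tilde Y=Y+s'(0)X$, and that of the barycenter is $\dot G=\omega^{-1}\int_{\partial K}x\,(\tilde Y\cdot\nu)$. We use \eqref{transport}, the identity $\lambda_0(K^t)=2-\frac2\omega|K^t\cap B^{K^t}|$ and $\int_{\partial K}\tilde Y\cdot\nu=0$ to obtain
$$0\le N\omega\frac d{dt}\Big|_{t=0}\Phi(K^t)=\int_{\partial K}H\tilde Y\cdot\nu+\gamma\int_{\partial K\cap B^K}(\tilde Y-\dot G)\cdot\nu=\int_{\partial K}(H-h)\tilde Y\cdot\nu .$$
By the choice of $c$, this is \eqref{VI}.

The fields $Y=-\varphi\,\nu(x_0)$, with $\varphi\ge0$ supported near $x_0\in\partial K$, move $K$ into itself, and they give $H\le h$. If $x_0\notin\Gamma$, all the fields supported near $x_0$ are allowed by \eqref{room}, and they give $H=h$. Analyticity follows from elliptic regularity.
\end{proof}

\section{Qualitative properties}
In this section $D$ is large and
$$\eps=(a_N/D)^{1/N}.$$
Unless otherwise stated, limits and the symbols $o$, $O$ refer to an arbitrary sequence $D\to\infty$ and to arbitrary corresponding minimizers. A property which holds eventually along every such sequence holds for all minimizers once $D$ exceeds some $D_N$.

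\subsection{Connected components}
For $\ell>0$ and positive $u,v\in C^1(S)$, let
$$K[\ell,u,v]=E[u]\cup\big(D\ell e_1+\eps E[v]\big).$$

\begin{theo}\label{two}
We have $D^pm(D)\to g(a_N)$, that is, $m(D)=(1+o(1))\eps^{N-1}/f(a_N)^2$. For large $D$, every minimizer is isometric to a set $K[\ell,u,v]$ with
\begin{equation}\label{normal}
M(u)=M(v)=0,\qquad|\ell-1|+\|u-1\|_{C^1}+\|v-1\|_{C^1}=o(1).
\end{equation}
\end{theo}
\begin{proof}
\emph{Step 1: upper bound.} Two balls of measures $(1-\eps^N)\omega$ and $\eps^N\omega$, with centers at distance $D-2$, form an admissible set. Its deficit is $(1+o(1))\eps^{N-1}$ and its asymmetry tends to $f(a_N)$. So $\limsup D^pm(D)\le g(a_N)$.

\smallskip
\emph{Step 2: splitting a minimizer $K$.} We use a truncation in the spirit of \cite{FuMP}. Since $\delta(K)\le4m(D)\to0$, by \eqref{FMP} we may assume $|K\Delta B|\to0$. Let $\sigma(t)=|K\setminus B_t|/\omega$. For almost every $t$,
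$$P(K\cap B_t)+P(K\setminus B_t)=P(K)+2\omega|\sigma'(t)|.$$
We can choose such a $t\in(2,3)$ with $|\sigma'(t)|\le N\sigma(2)^{1/N}\sigma(t)^p$. This is obvious if $\sigma$ vanishes somewhere in $[2,3)$, and otherwise it follows from $\int_2^3|\sigma'|\sigma^{-p}\le N\sigma(2)^{1/N}$.

Put $K_0=K\cap B_t$, $K_1=K\setminus B_t$ and $\sigma=\sigma(t)\to0$. Theorem \ref{GP} gives $\lambda_0(K_0)^2\le C(N)\delta(K_0)$. As $J(K)\to0$, it follows that $\sigma>0$. By the choice of $t$,
$$1+\delta(K)+o(\sigma^p)=(1-\sigma)^p(1+\delta(K_0))+\sigma^p(1+\delta(K_1)),$$
and therefore
\begin{equation}\label{split}
\delta(K)\ge(1-o(1))\big[\delta(K_0)+\sigma^p(1+\delta(K_1))\big].
\end{equation}
Let $L=|G(K_1)-G(K_0)|\le D$ and $a=\sigma L=|G(K)-G(K_0)|$. By the triangle inequality and \eqref{split},
$$|\lambda_0(K)-f(a)|\le\frac{|K\Delta B(G(K_0),1)|}\omega\le\lambda_0(K_0)+2\sigma\le C\sqrt{\delta(K)} .$$
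Since $\sqrt{\delta(K)}=\sqrt{m(D)}\,\lambda_0(K)$, we get $\lambda_0(K)=(1+o(1))f(a)$, and in particular $a>0$. Now \eqref{split} yields
$$D^pm(D)\ge(1-o(1))\,g(a)\,(D/L)^p\,(1+\delta(K_1)).$$
Together with Step 1 and Lemma \ref{lemf}, this proves that $D^pm(D)\to g(a_N)$ and that
$$a\to a_N,\qquad L/D\to1,\qquad\sigma/\eps^N\to1,\qquad\delta(K_1)\to0 .$$

\smallskip
\emph{Step 3: $C^1$ convergence.} As $G(K_0)\to0$, we may move $K$ so that $G(K_0)=0$ and $G(K_1)=Le_1$, keeping $|K\Delta B|\to0$. Eventually $\conv K$ contains $B_{3/4}$ and $Le_1$, hence also $B(e_1,1/2)$. So Lemma \ref{almost} applies with a fixed field $X$, supported in this ball and such that $\int_B\dive X=2$. Its constants are then independent of $D$.

It follows that $K$ is a $(C,r_0)$-minimizer in $B_5$. By Theorem \ref{Lmin}, $K_0=K\cap B_4=E[u]$ with $u\to1$ in $C^1$.

Next, $\Omega\subset\overline B_D$ and $m(D)D=O(1/\eps)$, so $K$ is a $(C/\eps,r_0)$-minimizer in $\R^N$. The same is true of $K_1$, whose distance from $K_0$ exceeds $2r_0$. Thus $K_1/\eps$ is a $(C,r_0)$-minimizer in $\R^N$, with measure tending to $\omega$ and deficit tending to $0$. By \eqref{FMP} and Theorem \ref{Lmin}, suitable translates of $K_1/\eps$ converge to $B$ in $C^1$. Their barycenters then tend to $0$, so Theorem \ref{Lmin} also applies to $(K_1-Le_1)/\eps$. This gives $v$, and we take $\ell=L/D$.
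\end{proof}

\subsection{Uniqueness and symmetry}
We first differentiate the asymmetry twice. It is essential that the errors involve only $H^1$ norms of the variations. Let $y_*=a_Ne_1$ and $\tilde f(y)=f(|y|)$.

\begin{lemma}\label{overlap}
Let $t\mapsto(u,y)$ be a $C^2$ curve in a small neighborhood of $(1,y_*)$ in $C^1(S)\times\R^N$. Then $\Theta=2-\frac2\omega|E[u]\cap B(y,1)|$ is of class $C^2$ in $t$, and
\begin{align*}
\dot\Theta&=\nabla\tilde f(y_*)\cdot\dot y+o(|\dot y|)+O(\|\dot u\|),\\
\ddot\Theta&=\nabla\tilde f(y_*)\cdot\ddot y+\nabla^2\tilde f(y_*)[\dot y,\dot y]+o(|\ddot y|+|\dot y|^2)+O(\|\ddot u\|+\|\dot u\|^2+\|\dot u\||\dot y|).
\end{align*}
Here $o$ refers to $(u,y)\to(1,y_*)$, and the estimates are uniform over all such curves.
\end{lemma}
\begin{proof}
Write $\theta=(\cos\alpha,\xi\sin\alpha)$ with $\alpha\in[0,\pi]$ and $\xi\in S^{N-2}$, and let $\phi=|u\theta-y|^2-1$. This function is $C^1$-close to $a_N^2-2a_N\cos\alpha$, which vanishes only at $\alpha_*=\arccos(a_N/2)\in(0,\pi/2)$ and has positive derivative there. Hence
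\begin{equation}\label{cut}
\{\phi<0\}=\{\alpha<\bar\alpha(t,\xi)\},\qquad\{\phi=0\}=\{\alpha=\bar\alpha(t,\xi)\},
\end{equation}
where $\bar\alpha$ is $C^1$ and uniformly close to $\alpha_*$. Moreover $\partial_\alpha\phi$ is bounded away from $0$ on $\{\phi=0\}$, and
$$\partial_t\bar\alpha=-\frac{2(u\theta-y)\cdot(\dot u\theta-\dot y)}{\partial_\alpha\phi}.$$
Put $n=u^{N-2}(u\theta-\nabla u)$ and $j=(u^{N-1}\dot u-\dot y\cdot n)\sin^{N-2}\alpha$. Formula \eqref{transport} and one further differentiation give
$$-\frac\omega2\dot\Theta=\int_{S^{N-2}}\int_0^{\bar\alpha}j\,d\alpha\,d\xi,\qquad-\frac\omega2\ddot\Theta=\int_{S^{N-2}}\Big(\int_0^{\bar\alpha}\partial_tj\,d\alpha+j|_{\alpha=\bar\alpha}\,\partial_t\bar\alpha\Big)d\xi .$$
We have $|\dot n|\le C(|\dot u|+|\nabla\dot u|)$. The one-dimensional Sobolev inequality on a fixed interval around $\alpha_*$ gives $\int_{S^{N-2}}\dot u(\bar\alpha,\xi)^2d\xi\le C\|\dot u\|^2$. So all the terms containing $\dot u$, $\nabla\dot u$ or $\ddot u$ obey the stated $O$ bounds.

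The remaining terms are linear in $\dot y$, linear in $\ddot y$, or quadratic in $\dot y$. Their coefficients depend continuously on $(u,y)\in C^1(S)\times\R^N$. For $u\equiv1$ we have $\Theta=\tilde f(y)$, which identifies these coefficients at $(1,y_*)$.
\end{proof}

\begin{theo}\label{unique}
For large $D$ the minimizer is unique up to isometries. In the position of Theorem \ref{two}, it is invariant under all orthogonal maps fixing $e_1$, and $\partial K$ meets $\partial B^K$ transversally along one $(N-2)$-dimensional sphere.
\end{theo}
\begin{proof}
Let $K^i=K[\ell_i,u_i,v_i]$, $i=0,1$, be minimizers satisfying \eqref{normal}. For $t\in[0,1]$ put $(\ell,u,v)=(1-t)(\ell_0,u_0,v_0)+t(\ell_1,u_1,v_1)$. Dots denote derivatives in $t$, and all estimates will be uniform in $t$. Set
$$W=\|\dot v\|+|\dot\ell|,\qquad Z=\|\dot u\|^2+\eps^{N-1}W^2 .$$
These numbers do not depend on $t$, and they tend to $0$. We will prove that $Z=0$.

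\smallskip
\emph{Step 1: an admissible path.} The set $K[\ell,u,v]$ is contained in the Minkowski combination $(1-t)K^0+tK^1$, so $d(K[\ell,u,v])\le D$. By convexity of $V$ its measure is at most $\omega$. Define $s=s(t)\ge1$ by $s^NV(u)+\eps^NV(v)=1$, and set
$$\tilde u=su,\qquad\tilde\ell=\ell-4(s-1)/D,\qquad K^t=K[\tilde\ell,\tilde u,v].$$
Then $|K^t|=\omega$. The function $N\log s=\log(1-\eps^NV(v))-\log V(u)$ vanishes at $t=0,1$ and has second derivative $O(Z)$. Hence
\begin{equation}\label{s}
|s-1|+|\dot s|+|\ddot s|+\|\dot{\tilde u}-\dot u\|+\|\ddot{\tilde u}\|=O(Z).
\end{equation}
Up to a translation, $K^t$ is obtained from $K[\ell,u,v]$ by moving each $x\in E[u]$ to $x'=x+(s-1)(x+4e_1)$ and leaving the small component in place. If $|x^*|\to\infty$ and $x^*/|x^*|\to e_1$, then eventually, for all $x\in E[u]$,
$$|x'-x^*|^2-|x-x^*|^2=(s-1)\big[-2(x+4e_1)\cdot x^*+O(1)\big]\le0 .$$
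For $\Pd$ we apply this to the points $x^*$ of the small component. For $\Pb$ we apply it to the center $x^*$ of a ball of diameter $D$ containing $K[\ell,u,v]$; since this ball contains $0$ and $D\ell e_1$, we have $x^*/D\to e_1/2$. In both cases $K^t$ is admissible.

\smallskip
\emph{Step 2: the deficit.} By the volume constraint,
$$1+\delta(K^t)=p+(\mathcal P-pV)(\tilde u)+\eps^{N-1}\mathcal P(v)-p\eps^NV(v).$$
We differentiate twice under the integral sign. The functions $\tilde u$ and $v$ tend to $1$ in $C^1$, and the integrand of $\mathcal P-pV$ is critical at $(1,0)$. Using \eqref{s}, we get
\begin{equation}\label{dd1}
\frac{d^2}{dt^2}\delta(K^t)=Q(\dot u)+\eps^{N-1}\av{|\nabla\dot v|^2+(N-1)(N-2)\dot v^2}+o(Z).
\end{equation}

\smallskip
\emph{Step 3: the asymmetry.} Since $\eps^ND=a_N$, the barycenter of $K^t$ is
$$y=a_N\tilde\ell\,V(v)e_1+M(\tilde u)+\eps^{N+1}M(v)\to y_* .$$
Write $z=\ell V(v)$, $\beta=\av{\dot v}$ and $\zeta=\dot\ell+N\beta$. By \eqref{s} and direct differentiation,
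\begin{gather*}
\dot y=a_N\dot ze_1+O(\sqrt Z),\qquad\ddot y=a_N\ddot ze_1+O(Z),\\
\dot z=\zeta+o(W),\qquad\ddot z=2N\beta\dot\ell+N(N-1)\av{\dot v^2}+o(W^2).
\end{gather*}
The small component does not meet $B(y,1)$. So $\lambda_0(K^t)$ is the function $\Theta$ of Lemma \ref{overlap} for the curve $(\tilde u,y)$. With the constant $b$ of Lemma \ref{lemf}, we obtain
$$\frac{d^2}{dt^2}\lambda_0(K^t)^2=2\Theta\ddot\Theta+2\dot\Theta^2=f(a_N)^2(p\ddot z-b\dot z^2)+o(W^2)+O(Z+W\sqrt Z).$$
We multiply by $m(D)=(1+o(1))\eps^{N-1}/f(a_N)^2$ and use $\eps^{N-1}W\sqrt Z\le\eps^{(N-1)/2}Z$:
\begin{equation}\label{dd2}
m(D)\frac{d^2}{dt^2}\lambda_0(K^t)^2=\eps^{N-1}\big[2(N-1)\beta\dot\ell+(N-1)^2\av{\dot v^2}-b\zeta^2\big]+o(Z).
\end{equation}

\smallskip
\emph{Step 4: strict convexity.} Let $\psi=\dot v-\beta$. Subtracting \eqref{dd2} from \eqref{dd1} and substituting $\dot\ell=\zeta-N\beta$, we find
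\begin{multline*}
\frac{d^2}{dt^2}\Phi(K^t)=Q(\dot u)+\eps^{N-1}Q(\psi)\\
+\eps^{N-1}\big[(N-1)(2N-1)\beta^2-2(N-1)\beta\zeta+b\zeta^2\big]+o(Z).
\end{multline*}
The form in brackets is positive definite, because $b>(N-1)/(2N-1)$.

Subtracting the constraints $M(u_i)=M(v_i)=0$ and $V(u_i)+\eps^NV(v_i)=1$ for $i=0$ from those for $i=1$ gives
$$\av{\dot u\theta}=o(\|\dot u\|),\qquad\av{\psi\theta}=o(W),\qquad\av{\dot u}=o(\|\dot u\|)+O(\eps^NW)=o(\sqrt Z).$$
Lemma \ref{lemQ} therefore implies $Q(\dot u)\ge\frac12\|\dot u\|^2-o(Z)$ and $Q(\psi)\ge\frac12\|\psi\|^2-o(W^2)$. Since $\|\psi\|^2+\beta^2+\zeta^2$ is comparable to $W^2$, there is $c(N)>0$ such that, for large $D$,
$$\frac{d^2}{dt^2}\Phi(K^t)\ge c(N)Z\qquad\text{on }[0,1].$$
But $\Phi(K^t)\ge0$ by Step 1, and $\Phi(K^0)=\Phi(K^1)=0$. Hence $Z=0$, that is, $K^0=K^1$.

\smallskip
An orthogonal map fixing $e_1$ preserves minimality and \eqref{normal}, so it leaves $K$ invariant. In particular $G(K)$ lies on the axis, and $\bar\alpha$ in \eqref{cut} does not depend on $\xi$. This gives the last assertion.
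\end{proof}

\subsection{Nature of the boundary}
Let $K=K_0\cup K_1$ be the minimizer, in the position of Theorem \ref{two}. The next statement completes the proof of Theorem \ref{main}.

\begin{theo}
For large $D$, the sets $K_0$ and $K_1$ are convex and of class $C^{1,1}$, each of them meets $\Gamma$ in a set of positive area, and $\partial K\setminus\Gamma$ contains no open piece of a sphere. For $\Pb$, the set $\Gamma$ consists of two opposite caps. For $\Pd$, the boundary $\partial K$ contains no open piece of a sphere, and $K$ lies in no ball of diameter $D$.
\end{theo}
\begin{proof}
\emph{Step 1: the multipliers.} By Theorems \ref{two} and \ref{unique}, Theorem \ref{EL} applies, and $\mu=\mu_1e_1$. We have $\gamma=(4N+o(1))\eps^{N-1}/f(a_N)$ and
$$\int_{\partial K\cap B^K}\nu_1\to\omega'(1-a_N^2/4)^{\frac{N-1}2}=\frac\omega2f'(a_N).$$
Lemma \ref{lemf} then gives $\mu_1=(N-1+o(1))/(\eps D)>0$. For the fixed field $X$ used in Theorem \ref{two},
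$$\int_{\partial K}hX\cdot\nu=\int_{\partial K}HX\cdot\nu=\int_{\partial K}\dive_{\partial K}X\to(N-1)\int_SX\cdot\nu ,$$
so $c\to N-1$. Consequently
\begin{equation}\label{h}
h=N-1+o(1)\ \text{ on }\partial K_0,\qquad\eps h=N-1+o(1)\ \text{ on }\partial K_1 .
\end{equation}
Since $\mu_1\ne0$, the function $h$ is not constant on any open piece of a sphere. Hence $\partial K\setminus\Gamma$ contains no such piece.

Translation invariance of the perimeter gives $\int_{\partial K_i}H\nu_1=0$ for $i=0,1$. On the other hand, by the divergence theorem and the definition of $\mu$,
$$\int_{\partial K_1}h\nu_1=\mu_1|K_1|\neq0,\qquad\int_{\partial K_0}h\nu_1=\mu_1(|K_0|-\omega)\ne0 .$$
So $H\ne h$ on a subset of positive area of each $\partial K_i$. Up to a null set, this subset lies in $\Gamma$.

\smallskip
\emph{Step 2: regularity and convexity.} Let $E$ be either $E[u]$ or $E[v]$, with $H$, $h$ and $\Gamma$ rescaled accordingly. Then $\partial E$ is a hypersurface of revolution which is $C^1$-close to $S$, and $H\le h=N-1+o(1)$ by \eqref{h}.

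Parametrize a meridian by arc length. Let $r$ be the distance to the axis, and write the normal as $(\cos\vartheta,\xi\sin\vartheta)$, where $\vartheta$ is continuous and goes from $0$ to $\pi$. The first variation formula shows that $\vartheta$ is locally Lipschitz away from the poles, and that
$$\vartheta'+(N-2)k=H,\qquad k:=\frac{\sin\vartheta}r .$$
Where $|x_1|\le1/2$ we have $k=1+o(1)$. On each of the two polar regions $\{\pm x_1\ge1/2\}$ we can use $r$ as a parameter. The equation becomes $\frac d{dr}(r^{N-2}\sin\vartheta)=r^{N-2}H$, and since $\sin\vartheta=0$ at the poles,
\begin{equation}\label{k}
k(r)=r^{1-N}\int_0^rH(\rho)\rho^{N-2}d\rho .
\end{equation}
Thus $k$ and $\vartheta'$ are bounded, and $E$ is of class $C^{1,1}$.

Moreover $k\le1+o(1)$ everywhere. Outside $\Gamma$ we get $\vartheta'=h-(N-2)k\ge1-o(1)$ almost everywhere. On $\Gamma$ we have $\vartheta'\ge0$ almost everywhere, because $E$ has a supporting hyperplane at each point of $\Gamma$. So $\vartheta$ is nondecreasing and $E$ is convex.

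\smallskip
\emph{Step 3: the problem $\Pb$.} By symmetry the center $x^*$ of $\Omega$ is on the axis, and $x^*/D\to e_1/2$. On $\Gamma$ the normal to $K$ is $2(x-x^*)/D$. It tends to $-e_1$ on $\partial K_0$ and to $e_1$ on $\partial K_1$. Hence the contact set of each rescaled component lies in a single polar region.

At the contact points $k=\kappa$, where $\kappa=2/D$ for $E[u]$ and $\kappa=2\eps/D$ for $E[v]$. By \eqref{k}, the function
$$r^{N-1}(k(r)-\kappa)=\int_0^r\big(H-(N-1)\kappa\big)\rho^{N-2}d\rho$$
vanishes at $0$ and on the closed set of contact radii. It is strictly increasing on every interval free of contact radii, since there $H=N-1+o(1)$. So the contact radii form an interval $[0,\bar r]$, and $\bar r>0$ by Step 1.

\smallskip
\emph{Step 4: the problem $\Pd$.} Suppose that the boundary of one component, which we call $A$, contains $\Sigma=\{x_0+\rho\theta:\theta\in O\}$, where $\rho>0$ and $O\subset S$ is open and nonempty. By convexity the outer normal on $\Sigma$ is $\theta$, and $\Sigma\subset\Gamma$ by Step 1.

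A chord of $K$ of length $D$ is normal to $\partial K$ at both ends. Therefore the boundary of the other component $A'$ contains $\Sigma'=\{x_0-\rho'\theta:\theta\in O\}$, where $\rho'=D-\rho$, with outer normal $-\theta$. Since $A'$ is convex and of class $C^1$, we have $\rho'>0$. Shrinking $O$, we may assume that $\chi_{B^K}$ is constant on $\Sigma$ and on $\Sigma'$.

Let $w_A$ and $w_{A'}$ be the support functions of the two components. On the cones over $O$ and $-O$ respectively, they equal $x_0\cdot\xi+\rho|\xi|$ and $x_0\cdot\xi+\rho'|\xi|$. Take $\varphi\in C_c^\infty(O)$ and extend it to be positively homogeneous of degree one. For small $|t|$, the functions
$$w_A(\xi)+t\varphi(\xi),\qquad w_{A'}(\xi)-t\varphi(-\xi)$$
are still convex. They are the support functions of the bodies obtained by moving both $x_0+\rho\theta$ and $x_0-\rho'\theta$ by $t\nabla\varphi(\theta)$, and leaving the rest of $\partial K$ fixed. This deformation is induced by a smooth field $Y$, with $Y\cdot\nu=\varphi(\theta)$ on $\Sigma$ and $Y\cdot\nu=-\varphi(\theta)$ on $\Sigma'$.

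The largest distance between a point of $A$ and a point of $A'$ is $\max_{\theta\in S}(w_A(\theta)+w_{A'}(-\theta))$, which the deformation does not change. So \eqref{VI} applies to both $Y$ and $-Y$. As $\varphi$ is arbitrary,
$$\rho^{N-1}\Big(\frac{N-1}\rho-h(x_0+\rho\theta)\Big)=(\rho')^{N-1}\Big(\frac{N-1}{\rho'}-h(x_0-\rho'\theta)\Big)\qquad\text{on }O .$$
It follows that $\mu_1(\rho^N+(\rho')^N)\theta_1$ is constant on $O$, which is absurd.

Finally, if $K$ were contained in a ball of diameter $D$, it would also solve $\Pb$. By Step 3 its boundary would contain two spherical caps, and we have just excluded this.
\end{proof}

\section{Perspectives}
The following questions are left open.
\begin{description}
\item[Small diameters in higher dimension] For $N\ge3$ we do not know whether a minimizer exists for all $D\in(2,4)$. To follow the planar argument, one would need the sharp constant in the second inequality of Lemma \ref{lemQ}.
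\item[The threshold] The number $D_N$ comes from a compactness argument and is not explicit. It would be interesting to know whether the planar minimizer is unique and symmetric for every $D>2$, and for which $D$ it becomes disconnected.
\end{description}

\end{document}
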